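# The Limits of Unrolling: Sharp Asymptotic Matrix-Vector Costs for Local EM Gradients in Latent Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic unrolling fits latent Gaussian models using matrix-vector products, and backpropagating through its solver can square the convergence rate of the gradient. We determine how much any algorithm can gain. We consider one observation, a loading matrix available only through products, parameters that affect a fixed number of coordinates, and error tending to zero at a fixed condition number. Measured in conjugate gradient solves, the exact EM gradient then costs $(r+1)/2$, where $r$ is the *noncommutative rank* of the parameter derivatives. The Monte Carlo gradient with $K$ samples costs $K+1$, for prior precision parameters with a directional derivative of rank above $K$. In that case, conjugate gradient without backpropagation is already optimal. For both gradients, we also find the exact trade-off between products and parallel rounds. The lower bounds hold for adaptive randomized algorithms, on Gaussian loadings with data and samples drawn from the model.

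## 1. Introduction

Maximum likelihood estimation for a latent Gaussian model (LGM) requires posterior moments, and hence the inverse of a large precision matrix. Lin, Tolooshams, Atchadé and Ba (2023) avoid this inverse with *probabilistic unrolling*. They run $I$ iterations of a linear solver on $K+1$ systems, one for the posterior mean and $K$ for covariance samples.

They study two gradient estimators. If the solver converges at rate $\rho$, the *output gradient* has error $O(\rho^I)$. For the *network gradient*, which also differentiates the solver, their Proposition 5.2 gives $O(I\rho^{2I})$ with gradient descent or steepest descent. They suggest that faster solvers should reduce both errors further.

The backward pass uses matrix-vector products too, so it is natural to ask how these products are best spent. An algorithm could share information among the systems, solve them to different accuracies, or exploit the way the parameters enter the model. Super-efficiency is a factor of two in the number of iterations. Deciding whether it can be improved therefore requires a lower bound with the correct leading constant.

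**Contributions** We find this constant for one observation and *local* parameters, which affect a fixed number of coordinates of an arbitrarily large model. The results are asymptotic as the error tends to zero at a fixed condition number. The unit of cost is one conjugate gradient (CG) solve to that error.

First, the exact EM gradient costs $(r+1)/2$, where $r$ is the noncommutative rank of the derivatives of the model's matrices. Ordinary rank gives the cost of one directional derivative, but it can underestimate the cost of the gradient.

Second, the Monte Carlo gradient costs $K+1$ for prior precision parameters, provided that some directional derivative of the precision has rank above $K$. The output gradient with CG attains this cost. Under these assumptions, no solver or differentiation scheme improves its exponential rate per product.

Third, we determine the cost of both gradients for every budget of parallel rounds. The number of rounds can be halved and no more, and the number of products varies linearly between the two extremes.

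## 2. Background: Matrix-Free EM Gradients

Consider the centered LGM
$$z\sim\mathcal N(0,\Gamma_\theta^{-1}),\qquad y\mid z\sim\mathcal N(\Phi_\theta z,\Psi_\theta^{-1}),$$
with $z\in\mathbb R^D$, $y\in\mathbb R^M$ and $\theta\in\mathbb R^L$. Missing entries are handled by deleting rows of $\Phi_\theta$. We use whitened coordinates, so that $\Gamma=\mathbf I$ and $\Psi=\mathbf I$ at the current parameter. We assume $\|\Phi\|^2\le\kappa-1$ for a fixed $\kappa>1$. The posterior precision $A=\mathbf I+\Phi^\top\Phi$ then has spectrum in $[1,\kappa]$. From now on,
$$\rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad I_\varepsilon:=\frac{\log(1/\varepsilon)}{\log(1/\rho)}.$$

**Local Parameters** Collect the model's matrices in
$$H_\theta:=\begin{pmatrix}\Gamma_\theta&\Phi_\theta^\top\\ \Phi_\theta&-\Psi_\theta^{-1}\end{pmatrix}.$$
At the current parameter, $H^2\succeq\mathbf I$, so $\|H^{-1}\|\le1$. A parameterization is *local* if
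$$\partial_\ell H=US_\ell U^\top,\qquad \ell=1,\dots,L.$$
Here $U$ selects the first $p_1$ latent and the first $p_2$ data coordinates. The $S_\ell$ are known symmetric matrices of size $p=p_1+p_2$, not all zero. They stay fixed as $D$ and $M$ grow. We speak of *prior parameters* when $p_2=0$.

**Exact Gradient** Put $f:=(0,y)$, $w:=H^{-1}f$ and $m:=U^\top w$. The exact EM gradient (Appendix A) is given by
$$2g^\star_\ell=\operatorname{Tr}\big(S_\ell(U^\top H^{-1}U+mm^\top)\big)-\operatorname{Tr}\partial_\ell\Gamma.\tag{1}$$

**Monte Carlo Gradient** Probabilistic unrolling draws standard Gaussian vectors $\xi_k,\zeta_k$ for $1\le k\le K$. Let $b_0:=\Phi^\top y$, $b_k:=\xi_k+\Phi^\top\zeta_k$ and $x_k:=A^{-1}b_k$. For prior parameters, both estimators of Lin et al. target $g^\#$, where
$$2g^\#_\ell=\sum_{k=0}^K\omega_k\,x_k^\top(\partial_\ell\Gamma)x_k-\operatorname{Tr}\partial_\ell\Gamma,\tag{2}$$
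with $\omega_0=1$ and $\omega_k=1/K$ otherwise.

**Computational Model** An algorithm knows $\kappa$, the $S_\ell$, $y$ and, for (2), the vectors $\xi_k,\zeta_k$. It accesses $\Phi$ in rounds. In each round it requests any number of products with $\Phi$ and $\Phi^\top$, chosen adaptively and possibly at random. All other computation is exact and free.

Its *work* is half the number of products, and its *depth* is half the number of rounds. A product with $A$ thus has unit work and unit depth.

An estimate is *$\varepsilon$-accurate* if its $\ell_\infty$ error is at most $\varepsilon\beta^2$, where $\beta$ is one plus the sum of the squared norms of the input vectors. A pair $(t,c)$ is *achievable* if, as $\varepsilon\to0$, there are algorithms with
$$\text{depth}\le(t+o(1))I_\varepsilon,\qquad \text{work}\le(c+o(1))I_\varepsilon$$
that are $\varepsilon$-accurate with probability at least $2/3$ on every instance, in every dimension.

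## 3. Method: Uneven Unrolling

Our algorithms solve different systems to different accuracies, so that every error in the gradient is a product of two residuals. Throughout this section, $t\in[1/2,1]$.

### 3.1 Products of Residuals

After $k$ steps from zero, CG on $A$ has relative residual at most $2\sqrt\kappa\rho^k$ (Saad, 2003). To solve $Hx=u$ with $u=(u_z,u_y)$, we apply CG to $Ax_z=u_z+\Phi^\top u_y$ and set $x_y=\Phi x_z-u_y$. The residual $e=u-Hx$ is the CG residual padded with zeros.

Taking $k=\lceil dI_\varepsilon\rceil$ gives $\|e\|\le2\kappa\varepsilon^d\|u\|$, with work and depth $dI_\varepsilon+O(1)$. We call this *solving to level $d$*. For two right-hand sides,
$$u^\top H^{-1}u'=\big(x^\top u'+e^\top x'\big)+e^\top H^{-1}e'.\tag{3}$$
The bracket is computable, and the last term is at most $\|e\|\|e'\|$ in absolute value. Levels therefore add.

### 3.2 Choosing the Systems

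Call a pair of subspaces $\mathcal X,\mathcal Y\subseteq\mathbb R^p$ a *zero block* if $u^\top S_\ell v=0$ for all $u\in\mathcal X$, $v\in\mathcal Y$ and $\ell$. Define
$$n:=\operatorname{codim}\bigcap_\ell\ker S_\ell,\qquad r:=\min_{\text{zero blocks}}\big(\operatorname{codim}\mathcal X+\operatorname{codim}\mathcal Y\big).\tag{4}$$
The number $r$ is the *noncommutative rank*. It equals the rank of $\sum_\ell\mathsf x_\ell S_\ell$ over the free skew field in the variables $\mathsf x_\ell$ (Fortin & Reutenauer, 2004). Our main proofs use only (4).

Take a minimizing pair. By symmetry of the $S_\ell$, the pair $(\mathcal X\cap\mathcal Y,\mathcal X+\mathcal Y)$ is also a zero block, with the same total codimension. We may thus assume $\mathcal X\subseteq\mathcal Y$. By minimality, $\mathcal X$ contains the common kernel $\mathcal X_0$.

Choose orthonormal bases of $\mathcal X\ominus\mathcal X_0$, $\mathcal Y\ominus\mathcal X$ and $\mathcal Y^\perp$. Give their vectors the levels $1-t$, $1/2$ and $t$, respectively. This yields vectors $o_1,\dots,o_n$ with levels $d_i$ such that
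$$o_i^\top S_\ell o_j\neq0\ \Longrightarrow\ d_i+d_j\ge1,\qquad \sum_i d_i=(1-t)n+(t-\tfrac12)r.\tag{5}$$

### 3.3 Absorbing the Posterior Mean

Let $u_i:=Uo_i$ and $w_i:=u_i^\top w$. For any estimates $\hat w_i$, put $\tilde u_i:=u_i+\hat w_if$. Expanding the right-hand side shows that
$$u_i^\top H^{-1}u_j+w_iw_j=\tilde u_i^\top H^{-1}\tilde u_j-(1+f^\top H^{-1}f)\hat w_i\hat w_j+(w_i-\hat w_i)(w_j-\hat w_j).\tag{6}$$
The last term is quadratic in the error, so half a solve suffices for the mean.

### 3.4 Full Algorithms

**Algorithm 1 (exact gradient).**

1. In parallel, solve for $f$ to level $1/2$ and for each $u_i$ to level $\min(d_i,1/2)$. Call the results $\hat w$ and $v_i$.
2. Set $\hat w_i=u_i^\top\hat w$. Take $v_i+\hat w_i\hat w$ as the approximate solution for $\tilde u_i$.
3. In parallel, for each $i$ with $d_i>1/2$, solve for the residual of that solution to level $d_i-1/2$, and add the correction.
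4. Estimate the bilinear forms on the right of (6) by the bracket in (3). Drop the last term of (6), and substitute in (1).

The second algorithm runs adjoint solves alongside the main solves. It tracks the changing span of their right-hand sides, whose dimension is at most
$$J:=\max_{Y\in\mathbb R^{p\times(K+1)}}\operatorname{rank}\,[S_1Y\mid\cdots\mid S_LY].$$
Write $X:=[x_0\mid\cdots\mid x_K]$ and $Z(X):=[(\partial_1\Gamma)X\mid\cdots\mid(\partial_L\Gamma)X]$.

**Algorithm 2 (Monte Carlo gradient).**

1. Run $\lceil tI_\varepsilon\rceil$ CG steps on each system $Ax_k=b_k$. Let $k_0=\lceil\sqrt{I_\varepsilon}\rceil$, and let $X_j$ be the iterate after $jk_0$ steps.
2. Start from $\Lambda_0=0$. Concurrently with step 1, for $0\le j<\lceil(1-t)I_\varepsilon/k_0\rceil$:
   - Let the columns of $V$ be an orthonormal basis of the row space of $Z(X_j)$.
   - Run $k_0$ CG steps on each column of $(Z(X_j)-A\Lambda_j)V$, obtaining $\Delta$.
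   - Set $\Lambda_{j+1}=(\Lambda_jV+\Delta)V^\top$.
3. Let $\hat x_k$ be the final iterates, and $\lambda_{\ell k}$ the columns of the final $\Lambda$. In (2), replace $x_k^\top(\partial_\ell\Gamma)x_k$ by
$$\hat x_k^\top(\partial_\ell\Gamma)\hat x_k+2\lambda_{\ell k}^\top(b_k-A\hat x_k).$$

For $t=1$, step 2 is empty and Algorithm 2 returns the output gradient.

**Table 1.** Costs in units of $I_\varepsilon$. The network gradient is credited with error $\rho^{2I}$ at the CG rate, which is more than Lin et al. prove.

| Target | Method | Depth | Work |
|---|---|---|---|
| $g^\#$ | Output gradient with CG | $1$ | $K+1$ |
| $g^\#$ | Network gradient, reverse mode | $1$ | $K+1$ |
| $g^\#$ | Network gradient, forward mode | $1/2$ | $(K+1)(L+1)/2$ |
| $g^\#$ | Algorithm 2 | $t$ | $t(K+1)+(1-t)J$ |
| $g^\star$ | Algorithm 1 | $t$ | $\frac12+(1-t)n+(t-\frac12)r$ |

## 4. Related Work

**Differentiating Iterative Solvers.** Ablin et al. (2020) established super-efficiency for functions defined as a minimum. They also noted that the cost of the backward pass can cancel the gain under linear convergence. Scieur et al. (2022) gave upper and lower bounds for the Jacobians of unrolled first-order methods. These results concern particular estimators or classes of iterations, whereas our lower bounds cover every matrix-free algorithm.

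**Matrix-Vector Lower Bounds.** Nemirovsky (1992) proved the optimality of Krylov methods among deterministic linear solvers. Randomized lower bounds are known for eigenvectors (Simchowitz et al., 2018), regression (Braverman et al., 2020) and Gaussian sampling (Chewi et al., 2024). The closest results are those of Dereziński et al. (2026) and Shamir (2026), which give order $\sqrt\kappa\log(1/\varepsilon)$ for one positive definite system. Dereziński et al. also treat spectral sums.

Our results go further by (a) treating several coupled outputs, (b) identifying the leading constant as an invariant of the parameterization, and (c) accounting for rounds and products jointly. We use the standard technique of conditioning a Gaussian matrix on adaptive queries (Bolthausen, 2014; Braverman et al., 2020).

**Bilinear Forms and Adjoint Corrections.** Identity (3) and the correction in step 3 of Algorithm 2 are classical (Pierce & Giles, 2000; Golub & Meurant, 2010). The contribution here is the choice of systems and levels, together with its optimality.

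**Noncommutative Rank.** For rational inputs, a minimizing pair in (4) can be found in polynomial time (Ivanyos et al., 2018). The link between noncommutative rank and weighted covers appears in work on $G$-stable rank (Derksen, 2022) and fractional matroid parity (Oki & Soma, 2023). Lemma 5.4 is a quantitative version of that link, with a cap on the weights.

## 5. Theoretical Analysis

Fix $\kappa>1$ and a local parameterization. Write $\bar t:=\min(t,1)$.

### 5.1 Exact Gradient

**Proposition 5.1.** *The pair $(t,c)$ is achievable for $g^\star$ if and only if*
$$t\ge\tfrac12\qquad\text{and}\qquad c\ge\tfrac12+(1-\bar t)\,n+(\bar t-\tfrac12)\,r.$$
*In particular, the least achievable $c$ is $(r+1)/2$.*

The optimal cost thus moves linearly from $(n+1)/2$ at depth $1/2$ to $(r+1)/2$ at depth $1$. Further depth saves nothing.

### 5.2 Monte Carlo Gradient

**Proposition 5.2.** *Fix $K\ge1$. Consider prior parameters, and suppose that some linear combination of the $S_\ell$ has rank at least $K+1$. The pair $(t,c)$ is achievable for $g^\#$ if and only if*
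$$t\ge\tfrac12\qquad\text{and}\qquad c\ge\bar t\,(K+1)+(1-\bar t)\,J.$$

We prove the upper bounds in Appendix B.1 and the lower bounds in Appendix B.4.

### 5.3 The Hard Instance

Both lower bounds hold for Gaussian loadings. Fix $0<h<\sqrt{\kappa-1}/2$, and let
$$M=D,\qquad \Phi_{ij}\overset{\text{iid}}{\sim}\mathcal N(0,h^2/D),\qquad \frac{D}{I_\varepsilon}\to\infty,\qquad \frac{\log D}{I_\varepsilon}\to0.\tag{7}$$
Draw $y$ from the model, and draw the samples as in probabilistic unrolling. We show that if $(t,c)$ is outside the stated region and $h$ is close enough to its upper limit, the success probability of every algorithm tends to zero.

The proof has two parts. The first bounds the uncertainty that survives the queries. Let $\rho_h$ be the CG rate for condition number $1+4h^2$, and put $a:=\log\rho_h/\log\rho$. Then $a\downarrow1$ as $h\uparrow\sqrt{\kappa-1}/2$.

**Lemma 5.3.** *Assume (7). Let $B$ be a deterministic matrix with $2D$ rows and a fixed number of columns, with $\frac12\mathbf I\preceq B^\top B\preceq D^2\mathbf I$. Put $G=B^\top H^{-1}B$. Let $\varphi_1,\dots,\varphi_L$ be deterministic polynomials of degree at most two on symmetric matrices.*

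*Suppose that an algorithm of depth at most $(t+o(1))I_\varepsilon$ and work at most $(c+o(1))I_\varepsilon$ outputs $\hat\varphi$. With probability $1-o(1)$, there is a positive definite $W$ with eigenvalues $\varepsilon^{2d_i}$ such that*
$$0\le d_i\le at+o(1),\qquad \sum_id_i\le ac+o(1),$$
$$|\hat\varphi_\ell-\varphi_\ell(G)|\ge\varepsilon^{o(1)}\big\|W^{1/2}\nabla\varphi_\ell(G)W^{1/2}\big\|\quad\text{for all }\ell.$$
*For given budgets, the $o(1)$ terms are uniform in $B$, $\varphi$ and the algorithm.*

In effect, any algorithm does no better than one that assigns levels $d_i$ to a basis. The second part shows that successful levels must form a cover, as in (5).

For a tuple $S$ of symmetric matrices and integers $n,r\ge1$, define
$$\gamma_{n,r}(S):=\min_{\mathcal X,\mathcal Y}\max_\ell\|P_{\mathcal X}S_\ell P_{\mathcal Y}\|,$$
where $P_{\mathcal X}$ is the orthogonal projector onto $\mathcal X$. The minimum runs over pairs with total codimension below $r$, and over pairs with $\operatorname{codim}\mathcal X<n$ and $\operatorname{codim}\mathcal Y=0$. This function is continuous in $S$. By compactness, it is positive whenever the invariants (4) of $S$ are at least $n$ and $r$.

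**Lemma 5.4.** *Let $0<\varepsilon<1$ and $\alpha>0$. Let $W$ be symmetric with eigenvalues $\varepsilon^{2d_i}$, where $0\le d_i\le t$. Suppose that $\gamma_{n,r}(S)>0$ and*
$$\max_\ell\|W^{1/2}S_\ell W^{1/2}\|\le\gamma_{n,r}(S)\,\varepsilon^\alpha.$$
*Then $\alpha\le2t$ and, with $t'=\min(t,\alpha)$,*
$$\sum_id_i\ge(\alpha-t')\,n+(t'-\alpha/2)\,r.$$

The lemmas are proved in Appendices B.2 and B.3.

**Insights on Backpropagation** Unrolling $I$ iterations and backpropagating takes work $2I(K+1)+O(1)$. Under the assumptions of Proposition 5.2, no algorithm with this budget guarantees accuracy $\rho^{(2+\delta)I}$ as $I\to\infty$, for any $\delta>0$. The output gradient attains $O(\rho^{2I})$ with the same budget, and it stores no past iterates. Differentiating the solver can still save rounds: with the rate credited in Table 1, forward mode is optimal at depth $1/2$ when $J=L(K+1)$.

The lower bound passes to any model with a qualifying subset of parameters. An example is sparse Bayesian learning, which has one precision per coordinate.

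Locality cannot simply be dropped. If the only parameter scales the whole prior, then (2) needs only the numbers $b_k^\top A^{-2}b_k$. Gauss quadrature computes these with half a solve each (Golub & Meurant, 2010).

## 6. Examples

Table 2 evaluates Proposition 5.1 for several parameterizations.

**Table 2.** Optimal work for the exact gradient, in units of $I_\varepsilon$.

| Free parameters | $n$ | $r$ | Depth $1$ | Depth $1/2$ |
|---|---|---|---|---|
| $L$ diagonal entries of $\Gamma$ | $L$ | $L$ | $(L+1)/2$ | $(L+1)/2$ |
| Entries of $\Gamma$ coupling one coordinate to $L$ others | $L+1$ | $2$ | $3/2$ | $(L+2)/2$ |
| Entries of $\Phi$ forming a bipartite graph with $v$ non-isolated vertices and matching number $\nu$ | $v$ | $2\nu$ | $\nu+1/2$ | $(v+1)/2$ |
| A skew-symmetric $3\times3$ perturbation of $\Phi$ | $6$ | $6$ | $7/2$ | $7/2$ |

*Free Loadings.* In the third row, a maximum matching gives a derivative of rank $2\nu$. König's theorem gives a vertex cover of size $\nu$. The remaining coordinates form a zero block of total codimension $2\nu$, so $r=2\nu$.

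*Gradients and Directional Derivatives.* A directional derivative is the case $L=1$, where $n$ and $r$ both equal the ordinary rank. In the last row, every direction has rank at most $4$. Each directional derivative therefore costs at most $5/2$, while the gradient costs $7/2$.

In general, let $r_0$ be the largest rank in the span of the $S_\ell$. Then $r_0\le r\le2r_0$ (Fortin & Reutenauer, 2004). With unrestricted depth, the exact gradient thus costs less than twice the most expensive directional derivative, whatever the number of local parameters.

The factor two is best possible. Derksen and Makam (2018) construct matrix spaces whose ratio of noncommutative to ordinary rank approaches two. Use block-diagonal repetitions of these spaces as perturbations of $\Phi$. Both ranks are additive over blocks, so $(r+1)/(r_0+1)$ approaches two.

## 7. Conclusion

For local parameters and one observation, we determined the asymptotic matrix-vector cost of the exact EM gradient at every parallel depth. We did the same for the Monte Carlo gradient of prior parameters under a rank condition. For the latter, backpropagation cannot improve the exponential rate per product. For the former, uneven unrolling is optimal, and its cost is set by noncommutative rank. Our analysis does not cover moderate accuracy, loading matrices with known structure, or the sharing of products among observations with different masks.

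## A. Derivation of the Exact Gradient (1)

Let $\Sigma_y=\Psi^{-1}+\Phi\Gamma^{-1}\Phi^\top$ be the covariance of $y$. Schur complements give $|\det H|=\det\Gamma\det\Sigma_y$ and $f^\top H^{-1}f=-y^\top\Sigma_y^{-1}y$. Up to a constant, twice the negative log-likelihood is therefore
$$\log|\det H|-\log\det\Gamma-f^\top H^{-1}f.$$
Differentiating gives (1), since the EM gradient equals the gradient of the negative log-likelihood by Fisher's identity. In whitened coordinates, we also have
$$w=(\Phi^\top\Sigma_y^{-1}y,\ -\Sigma_y^{-1}y).\tag{8}$$

## B. Proofs for Section 5

Constants, including $C$, may depend on the fixed quantities $\kappa$, $h$, $K$, $S$, $t$ and $c$. They do not depend on $\varepsilon$, $D$ or $M$.

### B.1 Upper Bounds in Propositions 5.1 and 5.2

It suffices to treat $t\in[1/2,1]$ and to reach error $\varepsilon^{1-o(1)}\beta^2$. We can then run the algorithm with a target $\varepsilon^{1+o(1)}$ in place of $\varepsilon$.

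*(I) Algorithm 1.* After step 1, $\|f-H\hat w\|\le C\sqrt{\beta\varepsilon}$. Hence $|w_i-\hat w_i|\le C\sqrt{\beta\varepsilon}$ and $|\hat w_i|\le C\sqrt\beta$.

The residual for $\tilde u_i$ is a known linear combination of earlier residuals. Its norm is at most $C\beta\varepsilon^{\min(d_i,1/2)}$ after step 2, and at most $C\beta\varepsilon^{d_i}$ after step 3.

By (3), the estimate of $\tilde u_i^\top H^{-1}\tilde u_j$ has error at most $C\beta^2\varepsilon^{d_i+d_j}$. The estimate of $f^\top H^{-1}f$ has error at most $C\beta\varepsilon$. By (5), only pairs with $d_i+d_j\ge1$ enter (1), so (6) gives total error $C\beta^2\varepsilon$. The depth is at most $tI_\varepsilon+O(1)$, and the work is at most $(\frac12+\sum_id_i)I_\varepsilon+O(1)$.

*(II) Algorithm 2.* Each $Z(X_j)$ has rank at most $J$, so each phase runs at most $J$ adjoint solves. The matrix $A\Lambda_j$ is a linear combination of products already computed. The work and depth are therefore those of Table 1, up to $O(k_0)$.

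Put $e_j:=\|Z(X)-A\Lambda_j\|_F$. We have $\|Z(X)-Z(X_j)\|_F\le C\sqrt\beta\rho^{jk_0}$. Since $Z(X_j)=Z(X_j)VV^\top$,
$$Z(X_j)-A\Lambda_{j+1}=\big((Z(X_j)-A\Lambda_j)V-A\Delta\big)V^\top.$$
The CG bound gives $e_{j+1}\le C\rho^{k_0}e_j+C\sqrt\beta\rho^{jk_0}$. By induction, $e_j\le C^{j+1}\sqrt\beta\rho^{(j-1)k_0}$ for a larger $C$. There are $O(\sqrt{I_\varepsilon})$ phases, so the final $e_j$ is at most $\sqrt\beta\,\varepsilon^{1-t-o(1)}$.

Let $v=x_k-\hat x_k$, so that $\|v\|\le C\sqrt\beta\varepsilon^t$. The error in step 3 equals
$$2\big((\partial_\ell\Gamma)x_k-A\lambda_{\ell k}\big)^\top v-v^\top(\partial_\ell\Gamma)v.$$
Since $2t\ge1$, its absolute value is at most $\beta\varepsilon^{1-o(1)}$. ∎

### B.2 Lemma 5.3

Condition on the algorithm's random seed. Write
$$H=E+T,\qquad E=\begin{pmatrix}\mathbf I&0\\0&-\mathbf I\end{pmatrix},\qquad T=\begin{pmatrix}0&\Phi^\top\\\Phi&0\end{pmatrix},$$
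and note that $ET=-TE$. Call a vector *pure* if it lies in the latent half or the data half of $\mathbb R^{2D}$. A query is a pure vector $v$, and its answer is the pure vector $Tv$.

We may assume that all queries are orthonormal. Let $q$ and $\tau$ be the budgets for queries and rounds, so that $q=(2c+o(1))I_\varepsilon$ and $\tau=(2t+o(1))I_\varepsilon$.

*(I) Gaussian Estimates.* Let $P_j$ project onto the orthogonal complement of the queries in the first $j$ rounds. The transcript determines $T-P_jTP_j$. Given the transcript, $P_jTP_j$ has the law of $P_j\tilde TP_j$, where $\tilde T$ is an independent copy of $T$. This follows by induction: the next queries are fixed by the transcript, and in bases containing them, the answers reveal rows and columns of an i.i.d. Gaussian matrix.

Let $\mathcal V_j$ be the span of the queries and answers so far, together with both halves of each column of $B$. It is invariant under $E$ and $P_j$, and its dimension is $o(D)$.

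Let the columns of $V$ be the queries of round $j+1$. Put $F:=h^{-1}P_jTV$, and let $\Pi$ project onto $\mathcal V_j+\operatorname{ran}V$. We claim that, for some deterministic $\eta\to0$,
$$\|F^\top F-\mathbf I\|\le\eta,\qquad\|\Pi F\|\le\eta.\tag{9}$$

The singular values of a $k_1\times k_2$ standard Gaussian matrix with $k_1\ge k_2$ lie within $\sqrt{k_2}+u$ of $\sqrt{k_1}$, except with probability $2e^{-u^2/2}$ (Davidson & Szarek, 2001). For each of the two query types, the columns of $\sqrt DF$ form a standard Gaussian matrix with $o(D)$ columns on a space of dimension $D-o(D)$. The two types lie in orthogonal halves, and $\Pi$ has rank $o(D)$. Taking $u=D^{1/4}$ proves (9) simultaneously for all rounds, with probability $1-o(1)$.

We also impose (9) for one fictitious extra round, whose queries are a pure orthonormal basis of $\mathcal V_\tau\cap\operatorname{ran}P_\tau$. Finally, the same Gaussian bound gives $\|\Phi\|^2\le\kappa-1$ with probability $1-o(1)$. Parts (II) and (III) take place on these events.

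*(II) Progress in One Round.* Let $s\in(0,1)$ solve $s^{-1}=1+h^2s$, and put $\varrho:=hs$. Then $\varrho^2=1-s=\rho_h$. Replace the unexplored block of $H$ by a multiple of $E$:
$$H_j:=H-P_jHP_j+s^{-1}EP_j.$$
The symmetric part of $EH_j$ is $(\mathbf I-P_j)+s^{-1}P_j\succeq\mathbf I$, so $\|H_j^{-1}\|\le1$. Moreover, $H_j$ has bounded norm, preserves $\mathcal V_j$, and equals $s^{-1}E$ on $\mathcal V_j^\perp$. Define
$$R_j:=P_jH_j^{-1}B,\qquad W_j:=R_j^\top R_j,$$
so that $W_0=s^2B^\top B$.

Since $P_{j+1}=P_j-VV^\top$ and $1-s^{-1}=-h\varrho$,
$$H_{j+1}-H_j=h\big(FV^\top+VF^\top-\varrho EVV^\top-V(V^\top F)V^\top\big).$$
Fix a vector $u$, and put $x=H_j^{-1}Bu\in\mathcal V_j$ and $v=V^\top x$. We write $\approx$ for equality up to a vector of norm $O(\eta)\|P_jx\|$. We have $\|v\|\le\|P_jx\|$, and $F^\top x=F^\top P_jx\approx0$ by (9). Thus
$$(H_{j+1}-H_j)x\approx hFv-h\varrho EVv.$$
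Anticommutation gives $EF=-F(V^\top EV)$, and hence $VF^\top EFv\approx-EVv$. Also $H_jEFv\approx s^{-1}Fv$, because $EFv$ is nearly orthogonal to $\mathcal V_j$. Therefore
$$H_{j+1}EFv\approx s^{-1}Fv-hEVv.$$
Since $\varrho/s=h$, the last two displays combine to give
$$H_{j+1}(x-\varrho EFv)\approx H_jx=Bu.$$
Applying $P_{j+1}H_{j+1}^{-1}$, we obtain $R_{j+1}u\approx P_{j+1}x-\varrho EFv$. By (9), the squared norm of the right-hand side is
$$\|P_{j+1}x\|^2+\varrho^2\|v\|^2+O(\eta)\|P_jx\|^2.$$
The first two terms sum to at least $\varrho^2\|P_jx\|^2$. Consequently, uniformly in $u$,
$$u^\top W_{j+1}u=(1+O(\eta))\,u^\top R_j^\top\big(\mathbf I-(1-\rho_h)VV^\top\big)R_ju.\tag{10}$$

Write $R_j=QW_j^{1/2}$, where $Q$ has orthonormal columns. The matrix $\mathbf I-(1-\rho_h)Q^\top VV^\top Q$ has eigenvalues in $[\rho_h,1]$. At most one eigenvalue per query differs from $1$.

We now iterate (10). Both $(1+O(\eta))^\tau$ and all fixed powers of $D$ are of the form $\varepsilon^{\pm o(1)}$, so
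$$\varepsilon^{o(1)}\rho_h^\tau\,\mathbf I\preceq W_\tau\preceq\varepsilon^{-o(1)}\mathbf I,\qquad \det W_\tau\ge\varepsilon^{o(1)}\rho_h^q.$$
Let $W$ be $W_\tau$ rescaled by a factor $\varepsilon^{o(1)}$, so that $W\preceq\mathbf I$. Since $\rho_h^{I_\varepsilon}=\varepsilon^a$, the eigenvalues of $W$ satisfy the stated bounds.

*(III) Comparison with the True Solution.* Put $P=P_\tau$, and let $R_z$ and $R_y$ be the latent and data halves of $PH^{-1}B$. We show that
$$R_z^\top R_z\succeq C^{-1}W_\tau,\qquad R_y^\top R_y\succeq C^{-1}W_\tau.\tag{11}$$

Let $x=H^{-1}Bu$. Then $H_\tau^{-1}Bu=x+H_\tau^{-1}(H-H_\tau)x$, and $(H-H_\tau)x=(H-H_\tau)Px$. It follows that $\|R_\tau u\|\le C\|Px\|$.

Split $Px=x_z+x_y$ into its pure parts, and now let $\Pi$ project onto $\mathcal V_\tau$. Both $Bu$ and $T(\mathbf I-P)x$ lie in $\mathcal V_\tau$. Applying $\Pi^\perp$ to $Hx=Bu$ therefore gives
$$\Pi^\perp x_z=-\Pi^\perp Tx_y,\qquad \Pi^\perp x_y=\Pi^\perp Tx_z.$$
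The first identity yields $\|\Pi^\perp x_z\|\le\|T\|\|x_y\|$. The vector $\Pi x_z$ lies in $\mathcal V_\tau\cap\operatorname{ran}P$. By (9) for the fictitious round and the second identity,
$$\tfrac h2\|\Pi x_z\|\le\|\Pi^\perp T\Pi x_z\|\le\|x_y\|+\|T\|\|\Pi^\perp x_z\|\le\kappa\|x_y\|.$$
Thus $\|x_z\|\le C\|x_y\|$. The same argument with the halves exchanged gives $\|x_y\|\le C\|x_z\|$. This proves (11).

*(IV) From Sensitivity to Error.* Condition only on the final transcript, which fixes $\hat\varphi$. Choose orthonormal bases of the two halves of $\operatorname{ran}P$. In these bases, the unexplored block of $\Phi$ has at most $D^2$ entries, and they are independent $\mathcal N(0,h^2/D)$.

Consider $\psi:=\varphi_\ell(G)-\hat\varphi_\ell$ as a function of one such entry, with the others fixed. Changing the entry perturbs $H$ by a matrix of rank two. The determinant and cofactors of $H$ therefore have degree at most two in it, and $\psi$ is a ratio of polynomials of degree at most four.

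Unless $\psi$ vanishes identically, the inequality $|\psi'|>D^3|\psi|$ forces the entry to lie within $8D^{-3}$ of one of at most eight complex zeros and poles. This has probability $O(D^{-5/2})$. By a union bound, with probability $1-o(1)$ we have $|\psi'|\le D^3|\psi|$ for all entries and all $\ell$.

Since $dG=-B^\top H^{-1}(dH)H^{-1}B$, these derivatives are the entries of $-2R_y\nabla\varphi_\ell(G)R_z^\top$ in the chosen bases. Using (11),
$$|\hat\varphi_\ell-\varphi_\ell(G)|\ge D^{-4}\big\|R_y\nabla\varphi_\ell(G)R_z^\top\big\|\ge\varepsilon^{o(1)}\big\|W^{1/2}\nabla\varphi_\ell(G)W^{1/2}\big\|.\qquad∎$$

### B.3 Lemma 5.4

Let $\mathcal X_u$ be the span of the eigenvectors of $W$ with $d_i<u$, and put $N(u):=\operatorname{codim}\mathcal X_u$. Then $\|W^{-1/2}P_{\mathcal X_u}\|<\varepsilon^{-u}$. For $0<u<\alpha$, the hypothesis gives
$$\max_\ell\|P_{\mathcal X_u}S_\ell P_{\mathcal X_{\alpha-u}}\|<\gamma_{n,r}(S).$$
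By the definition of $\gamma_{n,r}$, this implies $N(u)+N(\alpha-u)\ge r$. If $\alpha>2t$, then $N(\alpha/2)=0$, which is a contradiction.

For $0<u<\alpha-t'$, the space $\mathcal X_{\alpha-u}$ is the whole space, so $N(u)\ge n$. On $(\alpha-t',t')$, we pair $u$ with $\alpha-u$. Altogether,
$$\sum_id_i=\int_0^\infty N(u)\,du\ge(\alpha-t')\,n+\frac r2(2t'-\alpha).\qquad∎$$

### B.4 Lower Bounds in Propositions 5.1 and 5.2

Let $(t,c)$ lie outside the stated region. The region is closed, so we can choose $h$ such that $(at,ac)$ also lies outside it. Take the instance (7), for example with $D=\lceil I_\varepsilon^2\rceil$. It satisfies $\|\Phi\|^2\le\kappa-1$ with probability $1-o(1)$. On other inputs, we stop the algorithm when it exhausts its budget.

Generate $y=\Phi z+\zeta_0$ with standard Gaussian $z$ and $\zeta_0$. Put $f_0=(-z,\zeta_0)$, and $f_k=(\xi_k,\zeta_k)$ for $k\ge1$. These vectors are independent of $\Phi$. We condition on them and reveal them to the algorithm, which then obtains $y$ with one extra query. Direct multiplication shows that
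$$w=(z,0)+H^{-1}f_0.$$
Also, $x_0$ is the latent half of $w$, and $x_k$ is the latent half of $H^{-1}f_k$ for $k\ge1$.

*(I) Exact Gradient.* Take $B=[U\mid f_0]$. By (1), $2g^\star_\ell$ is a quadratic polynomial in $G$ with gradient
$$\tilde S_\ell=\begin{pmatrix}S_\ell&S_\ell m\\m^\top S_\ell&0\end{pmatrix}.$$
Congruence by $\begin{pmatrix}\mathbf I&-m\\0&1\end{pmatrix}$ preserves the invariants (4), and turns these matrices into $S_\ell\oplus(-m^\top S_\ell m)$. For almost every $m$, some $m^\top S_\ell m$ is nonzero. The common kernel then has codimension $n+1$.

The noncommutative rank is then $r+1$. To see this, note that (4) can be written as
$$p-r=\max_{\mathcal X}\Big(\dim\mathcal X-\dim\sum_\ell S_\ell\mathcal X\Big).$$
Consider a subspace of $\mathbb R^p\oplus\mathbb R$ that is not contained in $\mathbb R^p$. Its dimension exceeds that of its intersection with $\mathbb R^p$ by one. Its image also gains a vector with nonzero last coordinate. Hence the maximum is unchanged. We set $(\tilde n,\tilde r)=(n+1,r+1)$.

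*(II) Monte Carlo Gradient.* Take $B=[U\mid f_0\mid\cdots\mid f_K]$. Let the $k$th column of $Y$ consist of the first $p$ coordinates of $\omega_kx_k$. By (2), $2g^\#_\ell$ is a quadratic polynomial in $G$ with gradient
$$\tilde S_\ell=\begin{pmatrix}0&S_\ell Y\\Y^\top S_\ell&0\end{pmatrix}.$$
For almost every $Y$, the matrix $[S_1Y\mid\cdots\mid S_LY]$ has rank $J$, and some combination of the $S_\ell Y$ has full column rank $K+1$. The common kernel then has codimension $K+1+J$. Some combination of the $\tilde S_\ell$ has rank $2(K+1)$, which is a lower bound on the total codimension of any zero block. We set $(\tilde n,\tilde r)=(K+1+J,\,2K+2)$.

*(III) Nondegeneracy.* In each case, $\gamma_{\tilde n,\tilde r}(\tilde S)$ is a fixed continuous function of $m$ or $Y$, and it is positive almost everywhere. We claim that it is at least $1/D$ with probability $1-o(1)$.

Condition on $\Phi$ instead. For $u=(u_z,u_y)\in\operatorname{ran}U$, equation (8) shows that $u^\top w$ is a centered Gaussian. Its variance lies between $\kappa^{-1}\|\Phi u_z-u_y\|^2$ and $\|\Phi u_z-u_y\|^2$. By the law of large numbers, the latter quadratic form converges in probability to $h^2\|u_z\|^2+\|u_y\|^2$ on this fixed-dimensional space. The $x_k$ with $k\ge1$ are i.i.d. $\mathcal N(0,A^{-1})$ and independent of $w$.

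Thus, for $\Phi$ in an event of probability $1-o(1)$, the variable $m$ or $Y$ is a centered Gaussian whose covariance eigenvalues lie in a fixed compact subset of $(0,\infty)$. Its density is bounded by a fixed integrable function. The claim follows by dominated convergence.

*(IV) Conclusion.* With probability $1-o(1)$, we also have $\frac12\mathbf I\preceq B^\top B\preceq D^2\mathbf I$ and $\beta\le D^2$. Suppose that the success probability does not tend to zero. Along a subsequence, success then occurs together with all these events and with the conclusion of Lemma 5.3. This gives
$$\max_\ell\|W^{1/2}\tilde S_\ell W^{1/2}\|\le\gamma_{\tilde n,\tilde r}(\tilde S)\,\varepsilon^{1-o(1)}.$$
Apply Lemma 5.4 and let $\varepsilon\to0$. With $t'=\min(at,1)$, we find
$$at\ge\tfrac12,\qquad ac\ge(1-t')\,\tilde n+(t'-\tfrac12)\,\tilde r.$$
The last expression equals $\frac12+(1-t')n+(t'-\frac12)r$ in case (I), and $t'(K+1)+(1-t')J$ in case (II). Hence $(at,ac)$ lies in the stated region, contrary to the choice of $h$. ∎
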